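# A Classification of Pure Nash Outcomes for Single-Bid Periodic Double Auctions with Regular Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a periodic double auction (PDA), buyers with fixed demands deplete a supply curve over finitely many rounds. We ask how many of them use the later rounds in equilibrium. We assume complete information, adequate supply and an outside price above all asks. Call the supply curve $p$ *regular* if it is continuous and strictly increasing and $xp(x)$ is convex. For a regular curve and one bid per buyer per round, we prove that in every pure Nash equilibrium all buyers but at most one finish in the first round. We list all pure equilibrium outcomes and show that each is Markov perfect. Among unbounded $C^2$ curves with positive slope, convexity of $xp(x)$ is also necessary for the one-buyer property to hold for all demands and horizons. With two bids per round the property fails even for a linear curve. For convex regular curves and any number of bids, the demand left after the first round is at most the sum of the two largest demands. This bound is asymptotically tight among pure Nash equilibria.

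## I. Introduction

A periodic double auction gives its participants several rounds in which to trade a commodity, as in wholesale electricity markets. Asks that are not cleared remain available in the next round. A lone buyer gains from this, because she can buy the cheap units first without paying the price of the expensive units for them. Several buyers would jointly gain by doing the same, but each would like to go first. It is therefore natural to ask how many competing buyers can remain in the market after the first round.

Manvi and Subramanian [1] modelled the PDA as a Markov game. They proposed a Markov perfect Nash equilibrium (MPNE) in which one buyer waits and the others buy at once. Related policies for prosumers appear in [2]. These works construct particular policies and do not determine the set of equilibria.

The pattern of one price setter facing inframarginal rivals is known from single-shot uniform price auctions [3]–[5]. A final phase with only one active trader occurs in dynamic price competition [6], [7] and in two-buyer sequential auctions [8]. Dana and Williams [9] show that competition can prevent intertemporal price discrimination in a posted-price model. In these dynamic models, the other side of the market arrives on an exogenous schedule. In a PDA, the bidders decide how much of the curve is used in each round.

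Our contributions are as follows. We are not aware of earlier results that describe or bound all pure equilibria of this game.

1. For regular curves and single bids, at most one buyer remains after the first round of any pure Nash equilibrium. This holds for every number of buyers, horizon and tie-breaking rule, and it yields a complete list of outcomes (Theorems V.3 and V.4). The one-buyer property also holds for convex ladders of unit asks with whole-unit bids (Theorem V.6).
2. Among unbounded $C^2$ curves with positive slope, regularity is the exact condition for this property (Theorem VI.1). With divisible quantities and a suitable list of three asks, any number of buyers can wait, even in an MPNE (Theorem VI.2).
3. For convex regular curves and any number of bids, the demand surviving the first round of a pure equilibrium is at most the sum of the two largest demands (Theorem VII.1). Two bids suffice to approach this bound (Theorem VIII.1).

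The effect of a second bid contrasts with infinitely repeated uniform price auctions, where one price-quantity pair already attains maximal collusion [10].

We work under the following assumptions, adapted from [1]. First, sellers are not strategic and can meet the total demand. Second, demands and asks are commonly known. Third, no buyer bids for more than her outstanding demand. Fourth, demand left at the end is bought at a balancing price that is at least the bid cap. Finally, the market uses the average clearing price rule. We consider the finite lists of asks used in [1] and also continuous supply curves.

## II. Market Clearing Mechanism

There are $N\ge2$ buyers with demands $Q_1\ge\dots\ge Q_N>0$, and $D=\sum_iQ_i$. The supply curve $p:[0,D]\to[0,\infty)$ gives the ask price $p(u)$ of the $u$-th unit. It is of one of two kinds.

- A *staircase* is a nondecreasing, left-continuous function with finitely many steps, called asks.
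- A *gradual* curve is continuous and strictly increasing. It is *regular* if the expenditure $e(u)=up(u)$ is convex.

Every convex gradual curve is regular, and so is $p(u)=u^\alpha$ for every $\alpha>0$. The bid cap $p_{\max}$ and the balancing price $\Psi$ satisfy $p(D)<p_{\max}\le\Psi$.

The *position* of the market is the total quantity sold so far. A bid $(c,q)$ asks for $q$ units at a price of at most $c\in[0,p_{\max}]$. Let $d(c)$ be the total quantity bid at prices of at least $c$. A round that starts at position $x_0$ ends at
$$x=\max\{u\in[x_0,D]:\ d(p(u))\ge u-x_0\}.\tag{1}$$
The $x-x_0$ units go to the bids in decreasing order of price, with ties broken by any fixed deterministic rule. A *last cleared bid* is a lowest-priced bid among those receiving a positive quantity. If its price is $c$, all units trade at
$$\lambda=\tfrac12\,(p(x)+c).$$
A bid is *filled* if it receives its whole quantity.

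**Lemma II.1.** *The following hold in every round.*

*(a) A bid that receives a positive quantity has price at least $\lambda$, and $\lambda\ge p(x)$.*

*(b) If $p(x_0+d(c))\le c$, every bid priced at least $c$ is filled. In particular, bids at $p_{\max}$ are filled.*

*(c) If $x<u\le D$, every bid priced at least $p(u)$ is filled.*

*Proof.* Part (a) follows from $d(p(x))\ge x-x_0$. In (b), the point $x_0+d(c)$ is feasible in (1). If (c) failed, then $d(p(u))>x-x_0$, and $\min\{u,\,x_0+d(p(u))\}$ would be a feasible point larger than $x$. ∎

## III. The Markov Game Framework

The game has $H\ge1$ rounds. The state is the vector $R$ of outstanding demands, with $0\le R_i\le Q_i$, and the position is $D-\sum_iR_i$. A buyer has *finished* when $R_i=0$. Until Section VII, each buyer places at most one bid per round. Her cost is her total payment plus $\Psi$ for each unit outstanding after round $H$.

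A pure policy maps histories of bids to bids. It is *Markov* if it depends only on the round and the state.

**Definition III.1.** A profile of pure policies is a *pure Nash equilibrium* if no buyer can lower her cost by changing her policy. A profile of pure Markov policies is an *MPNE* if this holds from every round and state. The *outcome* of a profile consists of the quantities that each buyer obtains in each round and the prices paid.

An *$n$-plan from $z$* is a sequence of stops $z=x_0\le x_1\le\dots\le x_n\le D$. Define
$$V_n(z)=\min\Big\{\sum_{l=1}^n(x_l-x_{l-1})\,p(x_l)+\Psi\,(D-x_n)\Big\},$$
where the minimum is over all such plans. It is attained because $p$ is lower semicontinuous. The value $V_n(z)$ is the least cost at which a lone buyer can acquire the units in $(z,D]$.

**Lemma III.2.** *The following hold, whatever the number of bids allowed.*

*(a) If $z\le z'$, then $V_n(z)-V_n(z')\ge\int_z^{z'}p$.*

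*(b) A buyer with outstanding demand $R_i$ and $n$ rounds left can hold her remaining cost to at most $V_n(D-R_i)$, whatever her rivals do.*

*(c) If all her rivals have finished after the first of these rounds, the subsequent positions form a plan from $D-R_i$. She pays at least the cost of that plan.*

*Proof.* (a) Replace each stop $x_l$ of an optimal plan from $z$ by $\max\{x_l,z'\}$. Units above $z'$ keep their prices. Each removed unit $u$ had cost at least $p(u)$.

(b) She takes an optimal plan from $D-R_i$ and bids $(p(x_l),\,x_l-x_{l-1})$ in the $l$-th remaining round. Inductively, she withholds $D-x_l$ units in that round. The starting position plus the total quantity bid is therefore at most $x_l$. By Lemma II.1(a),(b), her bid is filled at a price of at most $p(x_l)$.

(c) After each of these rounds, her outstanding demand is $D$ minus the position. Now apply Lemma II.1(a). ∎

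## IV. Nash Strategies with One Patient Buyer

We first construct the equilibria that will turn out to be exhaustive. Their bid pattern is that of [1], with the price chosen from an optimal plan.

For $z<D$ and $n\ge1$, call $x$ a *proper stop for $(z,n)$* if it is the first stop of an optimal $n$-plan from $z$, it exceeds $z$, and $p(u)>p(x)$ for all $u\in(x,D]$.

**Lemma IV.1.** *A least proper stop exists. On a gradual curve, the first stop of every optimal plan is proper. If $z<z'$, and $x$ and $x'$ are proper for $(z,n)$ and $(z',n)$ respectively, then $x\le x'$.*

*Proof.* On a gradual curve, suppose that a plan buys nothing in its first round. That round can instead be used to split the first nonempty purchase, possibly the balancing purchase, into halves. This strictly lowers the cost. Hence all optimal first stops are proper, and compactness gives a least one.

On a staircase, an optimal plan buys something in the auction because $p(D)<\Psi$. Move its idle rounds to the end, and push each stop to the end of its ask. No unit becomes more expensive, so a proper stop exists. There are only finitely many proper stops.

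For the last claim, put $F(z,u)=(u-z)p(u)+V_{n-1}(u)$. If $x>x'$, both stops are available from both starting points. Adding $F(z,x)\le F(z,x')$ and $F(z',x')\le F(z',x)$ gives $(z'-z)(p(x)-p(x'))\le0$. This is impossible because $x'$ is proper. ∎

At a state $R\neq0$ with $n$ rounds left, call $(m,x)$ *admissible* if $R_m>0$, the stop $x$ is proper for $(D-R_m,n)$, and
$$R_i\,p(x)\le V_n(D-R_i)\qquad\text{for all }i\ne m.\tag{2}$$
We call $m$ the *patient buyer*. The associated bids are
$$(p(x),R_m)\ \text{ for }m,\qquad (p_{\max},R_i)\ \text{ for }i\neq m.\tag{3}$$

**Lemma IV.2.** *A buyer with the largest outstanding demand, together with her least proper stop, is admissible. Every Markov profile that uses (3) with an admissible pair at each round and nonzero state is an MPNE, even if several bids are allowed. The patient buyer pays $V_n(D-R_m)$, and each other buyer pays $R_ip(x)$.*

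*Proof.* Let $(m,x)$ be as in the first sentence, and let $R_i>0$. By Lemma IV.1, a proper stop $x'$ for $(D-R_i,n)$ satisfies $x'\ge x$. Hence $V_n(D-R_i)\ge R_ip(x')\ge R_ip(x)$.

For any admissible pair, the bids (3) lead to position $x$. All rivals of $m$ finish, and $m$ receives a positive quantity, so the price is $p(x)$. The stated costs follow by induction on $n$.

If $m$ deviates, her rivals still finish, and Lemma III.2(c) shows that she cannot gain. Suppose that $i\ne m$ deviates. If the new position is at least $x$, every unit she obtains, now or later, costs at least $p(x)$. If it is below $x$, all her rivals finish by Lemma II.1(c). She then pays at least $V_n(D-R_i)\ge R_ip(x)$. ∎

## V. Equilibrium Analysis

We now show that regular curves admit no other pure outcomes. The first lemma supplies two deviations. In one the buyer adds to the traded volume, and in the other she displaces the price setter.

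**Lemma V.1.** *Suppose that a round ends at $x$, and that each buyer $i$ receives $a_i$ and is left with $R_i$. Fix $i$, the rivals' bids, and $0<y\le R_i$.*

*(a) For any curve and any number of bids, $i$ can instead obtain $a_i+y$ units at a price of at most $p(x+y)$.*

*(b) Suppose that the curve is gradual and that the single bid of a rival $k$ has price $p(x)$. Then $i$ can obtain $a_i+y$ units at a price of at most $c$, for any $c\in(p(x),p_{\max}]$ with $c\ge p(x+y-a_k)$.*

*Proof.* Let $x_0$ be the starting position. Buyer $i$ bids $(c,a_i+y)$, with $c=p(x+y)$ in case (a). In both cases $c\ge p(u)$ for some $u>x$. By Lemma II.1(c), the rival bids priced at least $c$ were filled originally. Their total is therefore at most $x-x_0-a_i$ in case (a), and at most $x-x_0-a_i-a_k$ in case (b). Lemma II.1(a),(b) completes the proof. ∎

The second lemma finds a buyer whom no threat can make worse off.

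**Lemma V.2.** *Suppose that in a pure Nash equilibrium at least two buyers are unfinished after round 1. Let $h$ be the last round after which this is so, let $R$ be the state after round $h$, and put $n=H-h$. There is a buyer $m$ with $R_m>0$ such that, with $z=D-R_m$:*

*(a) her cost after round $h$ is exactly $V_n(z)$;*

*(b) the outstanding demand of her rivals is bought at a single price $\mu\ge p(z)$, and $\mu>p(z)$ if the curve is gradual.*

*Proof.* If $n=0$, take any unfinished buyer and $\mu=\Psi$. Otherwise choose $m$ with $R_m>0$ so that all her rivals have finished after round $h+1$. Lemma III.2(b),(c) gives (a), and shows that the subsequent positions form an optimal plan from $z$. The price $\mu$ in round $h+1$ is at least the ask at the first stop of that plan. On a gradual curve this stop exceeds $z$, by Lemma IV.1. ∎

**Theorem V.3.** *Let the curve be regular, with one bid per buyer per round. In every pure Nash equilibrium, at most one buyer is unfinished after round 1.*

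*Proof.* Suppose not, and take $h,n,m,z,\mu$ from Lemma V.2. Let round $h$ end at position $x$ with price $\lambda$, where we put $\lambda=p(x)$ if there is no trade. Choose $j\ne m$ with $r:=R_j>0$, so that $x+r\le z$. Let $a$ and $b$ be the quantities received by $m$ and $j$ in round $h$. Then $a+b\le x$. Write $f(y)=p(x+y)-p(x)$.

*Step 1: buyer $m$ buys in round $h$, and $\lambda=p(x)$.* She may apply Lemma V.1(a) and then Lemma III.2(b). As this is not profitable, for $0<y\le R_m$ we have
$$(a+y)p(x+y)-a\lambda\ \ge\ V_n(z)-V_n(z+y)\ \ge\ y\,p(z).\tag{4}$$
If $a=0$, this fails for small $y$. So $a>0$, and letting $y\downarrow0$ gives $\lambda=p(x)$. Now (4) yields
$$(a+y)f(y)\ge y\,f(r).\tag{5}$$

*Step 2: buyer $m$ sets the price.* Since $\lambda=p(x)$, a last cleared bid has price $p(x)$. Suppose that it belongs to $k\ne m$, who receives $a_k>0$. Put $y=\min\{a_k,R_m\}$. By Lemma V.1(b), $m$ can obtain $a+y$ units at a price arbitrarily close to $p(x)$ or lower. In the limit she gains at least $y(p(z)-p(x))>0$. Hence the bid belongs to $m$.

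*Step 3: buyer $j$ can displace $m$ and finish.* Apply Lemma V.1(b) with $i=j$, $k=m$ and $y=r$. The equilibrium cost of $j$ from round $h$ onwards is $b\,p(x)+r\mu$, where $\mu>p(x+r)$. If $r\le a$, she can buy all $b+r$ units at a price arbitrarily close to $p(x)$ or lower, which is profitable. Thus $\rho:=r-a>0$, and she can buy them at a price of at most $p(x+\rho)$. Equilibrium therefore requires
$$(b+r)f(\rho)>r\,f(r).\tag{6}$$

*Step 4: regularity makes (5) and (6) incompatible.* The function
$$\varphi(y)=\frac{(x+y)f(y)}{y}=\frac{e(x+y)-e(x)}{y}-p(x)$$
is positive, and it is nondecreasing because $e$ is convex. For small $y$ we have $\varphi(y)\le\varphi(r)$, so (5) gives
$$\frac{a+y}{x+y}\ge\frac{r}{x+r}.$$
Letting $y\downarrow0$ gives $a\ge xr/(x+r)$, that is, $\rho\le r^2/(x+r)$. Also $b+r=a+b+\rho\le x+\rho$. Hence
$$(b+r)f(\rho)\le\rho\,\varphi(\rho)\le\frac{r^2}{x+r}\,\varphi(r)=r\,f(r),$$
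which contradicts (6). ∎

**Theorem V.4.** *Let the curve be regular, with one bid per buyer per round. The following are equivalent for an outcome.*

1. *It is the outcome of a pure Nash equilibrium.*
2. *It is the outcome of an MPNE.*
3. *There are a buyer $m$ and an optimal $H$-plan $(x_h)$ from $D-Q_m$ with*
$$Q_i\,p(x_1)\le V_H(D-Q_i)\qquad\text{for all }i\neq m,$$
*such that all rivals of $m$ finish in round 1, and each round $h$ ends at $x_h$ with any trade taking place at price $p(x_h)$.*

*Proof.* Assume 1. By Theorem V.3, all rivals of some buyer $m$ finish in round 1. By Lemma III.2(b),(c), the positions form an optimal plan, and $m$ pays $p(x_h)$ whenever she buys. She buys in round 1 by Lemma IV.1. The inequalities follow from Lemma III.2(b). This proves 3.

Assume 3. Tails of an optimal plan are optimal, so the plan supplies admissible pairs along its path. Choose any admissible pairs elsewhere. Lemma IV.2 then gives 2, and 2 implies 1. ∎

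**Corollary V.5.** *Under the same assumptions, every price in a pure equilibrium exceeds $p(D-Q_1)$, whatever the horizon. The buyers' total cost is minimized over pure equilibria when a largest buyer is patient and uses her least proper stop.*

*Proof.* The first claim follows from $x_1>D-Q_m$. The total cost is $F(0,x_1)$, with $F$ as in Lemma IV.1 and $n=H$. Let $z=D-Q_1$, and let $x^*$ be its least proper stop. Lemma IV.1 gives $x^*\le x_1$. Hence
$$F(0,x^*)=F(z,x^*)+zp(x^*)\le F(z,x_1)+zp(x_1)=F(0,x_1).\qquad∎$$

The one-buyer property also has a version for finite lists of asks.

**Theorem V.6.** *Let the asks have unit size and prices $p(1)<p(2)<\cdots$ with nondecreasing increments. Let demands, bid quantities and allocations be integers, with one bid per buyer per round. In every pure Nash equilibrium, at most one buyer is unfinished after round 1.*

*Proof.* Positions are integers. Optimal plans can be taken to have integer stops, as in Lemma IV.1, so the earlier lemmas apply. Suppose that the claim fails. Use the notation of Theorem V.3, and put $s=z-x\ge r$. The deviation in Step 1 with $y=1$ gives
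$$a\,\big(p(x+1)-\lambda\big)\ge p(z+1)-p(x+1)>0.$$
Thus $a>0$ and $p(x)\le\lambda<p(x+1)$. Since $p(z+1)-p(x+1)\ge s\,(p(x+1)-p(x))$, we also get $a\ge s$.

Let a last cleared bid have price $c$ and owner $k$. Suppose that $c\ge p(x+1)$. Let $m$ bid $(c',a)$, where $c'<p(x+1)$ exceeds both $p(x)$ and all rival bid prices below $p(x+1)$. By Lemma II.1(c), the bids priced at least $c'$ total at most the original volume. They are therefore filled, and the position is at most $x$. The price is at most $(p(x)+c')/2<\lambda$, so $m$ gains. Hence $c<p(x+1)$.

Now let $i\neq k$ bid $(c+\varepsilon,\,a_i+y)$, with $y\le\min\{a_k,R_i\}$ and $c+\varepsilon<p(x+1)$. Rival bids above $c$ were filled, so the bids priced at least $c+\varepsilon$ again total at most the original volume. Her bid is filled at a price of at most $\lambda+\varepsilon/2$. Take $\varepsilon$ small. If $k\ne m$, buyer $m$ gains with $y=1$, since $\lambda<p(z+1)$. If $k=m$, buyer $j$ gains with $y=r\le a$, since $\lambda<p(z)\le\mu$. ∎

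## VI. Supply Curves That Are Not Regular

The convexity used in Step 4 is necessary in the following sense.

**Theorem VI.1.** *Let $p:[0,\infty)\to[0,\infty)$ be unbounded and $C^2$, with $p'>0$. In the single-bid game, the conclusion of Theorem V.3 holds for all demands and horizons if and only if $e(u)=up(u)$ is convex. If $e$ is not convex, the conclusion already fails with two buyers.*

*Proof.* Sufficiency is Theorem V.3. For necessity, choose $b>0$ with $e''(b)<0$. Put $M=\max_{[0,b+1]}e'$, and choose $D\ge2b+2$ with $p(D-b-1)\ge M$. Take any $p_{\max}$ and $\Psi$ allowed by Section II. For small $r\in(0,1)$, let
$$Q_1=D-b-r,\qquad Q_2=b+r.$$
Buyer 2 will buy $b$ units in round 1 and $r$ units in round 2, and buyer 1 will respond optimally.

*The long-horizon response.* Let $a$ be any minimizer over $[0,Q_1]$ of
$$\Phi(a)=a\,p(b+a)+\int_{b+r+a}^Dp.$$
Since $\Phi'(0)<0$, we have $a>0$. For $r=0$ the unique minimizer is $0$, so by compactness all minimizers tend to $0$ as $r\to0$. The first-order condition is $a\,p'(b+a)=p(b+a+r)-p(b+a)$. It gives
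$$a=r+\frac{p''(b)}{2p'(b)}\,r^2+o(r^2).$$
Consequently,
$$
\begin{aligned}
&b\,p(b+a)+r\,p(b+r+a)-e(b+r)\\
&\quad=b\,[p(b+a)-p(b+r)]+r\,[p(b+r+a)-p(b+r)]\\
&\quad=\tfrac12e''(b)\,r^2+o(r^2).
\end{aligned}
$$
Fix $r$ so small that, for every minimizer, this expression is negative and $b+r+a<D-r$.

*A finite horizon.* Plans with equal steps show that
$$0\le V_n(z)-\int_z^Dp\le \frac{Dp(D)}n.$$
A first stop $u$ contributes at least $\frac12(u-z)^2\min_{[0,D]}p'$ to this excess. So the lengths of optimal first steps tend to $0$ uniformly in $z$. Moreover, the functions
$$\Phi_n(a)=a\,p(b+a)+V_n(b+r+a)$$
converge uniformly to $\Phi$, and their minimizers accumulate only at minimizers of $\Phi$. For some large $n$ there are therefore a minimizer $a>0$ of $\Phi_n$ and a proper stop $u\le D-r$ for $(b+r+a,n)$ with
$$b\,p(b+a)+r\,p(u)<e(b+r).\tag{7}$$

*The equilibrium.* Let $H=n+1$. In round 1, buyer 1 bids $(p(b+a),a)$ and buyer 2 bids $(p_{\max},b)$. If they receive $a$ and $b$, they continue with an MPNE of Lemma IV.2 that starts with the pair $(1,u)$. This pair is admissible because $rp(u)\le rp(D-r)\le V_n(D-r)$. After any other allocation, both bid $p_{\max}$ for all their outstanding demand.

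Whatever buyer 1 does, buyer 2 obtains $b$ and then $r$. If buyer 1 obtains $a'$ in round 1, she pays at least $\Phi_n(a')\ge\Phi_n(a)$. So she cannot gain.

Buyer 2 pays the left side of (7). A deviation that preserves the first allocation cannot lower the first price or her later cost. After any other deviation she holds some quantity $w\le b+r$, bought for at least $e(w)$. Her rival finishes by round 2, so each remaining unit costs at least $p(D-b-1)\ge M$. She pays at least $e(w)+M(b+r-w)\ge e(b+r)$, which is worse by (7).

This is a pure Nash equilibrium in which both buyers are unfinished after round 1. ∎

The threat in this construction need not be credible. On a staircase with divisible quantities, the property can fail even in an MPNE. The proof uses the choice among continuation equilibria as a punishment, an idea due to Benoît and Krishna [11].

**Theorem VI.2.** *For all $2\le k\le N$ there is a single-bid PDA with three asks, three rounds and equal demands that has the following MPNE. Exactly $k$ buyers are unfinished after round 1, and the total cost is $3k=\int_0^Dp$. In the same PDA, every outcome with at most one buyer unfinished after round 1 costs at least $3N$.*

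*Proof.* Let each demand be $3$. Let the asks, written as (price, quantity), be
$$(0,\ 3(N-k)+1),\qquad(1,\ 3k-2),\qquad(2,\ 1).$$
Position $D-3$ lies beyond the first ask, which proves the last claim. It also shows that $V_2(D-R_i)\ge R_i$ for $R_i\le3$. For $1<R_m\le3$, the plan $(D-1,D)$ is optimal and costs $R_m+1$. Hence $(m,D-1)$ is admissible in round 2 whenever $R_m>1$.

In round 1, buyer 1 bids $(0,3)$, buyers $2,\dots,k$ abstain, and the rest bid $(p_{\max},3)$. In round 2, the patient buyer is the first $j\in\{2,\dots,k\}$ with $2\le R_j<3$. If there is none, it is buyer 1, provided that $R_1\ge2$. In all other cases, and at all other rounds and states, use any admissible pair.

On the path, buyer 1 receives one unit in round 1. Each of the first $k$ buyers pays $3$ in total, and the rest pay nothing. By Lemma IV.2, it remains to check a first-round deviation by a buyer $i\le k$. Suppose that she receives $y$ units.

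- If $y>1$, the position passes the first ask, and she pays at least $3$.
- If $y=0$ and $i\ne1$, buyer 1 is patient, and $i$ pays at least $3$.
- In the remaining cases $y\le1$ and she becomes the patient buyer, so she pays at least $4-y\ge3$. ∎

## VII. The Multiple Bid Case

Now allow each buyer finitely many bids per round, with total quantity at most her outstanding demand. The price setter can then expose only a tiny quantity to displacement, so the proof of Theorem V.3 no longer applies. A bound independent of $N$ and $H$ still holds.

**Theorem VII.1.** *Let $p$ be gradual and convex, and allow any number of bids. In every pure Nash equilibrium, the demand outstanding after round 1 is at most $Q_1+Q_2$. Hence every price is at least $p(D-Q_1-Q_2)$.*

*Proof.* Let round 1 end at $x$, with allocations $a_i$ and outstanding demands $R_i$. Put $t=D-x$, $V=V_{H-1}$ and $f(y)=p(x+y)-p(x)$. Let $W$ be the set of unfinished buyers. We may assume that $|W|\ge2$. Let $\ell\in W$ have the largest initial demand in $W$, and let $q$ be the largest initial demand in $W\setminus\{\ell\}$. We may also assume that $t>q$. Convexity gives
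$$q\,f(y)\le y\,f(q)\qquad(0\le y\le q).\tag{8}$$

Let $E_i$ be the cost of buyer $i$ minus $Q_ip(x)$. All later purchases are made by members of $W$, so
$$\sum_{i\in W}E_i\ge V(x)-t\,p(x).\tag{9}$$

Each $i\in W\setminus\{\ell\}$ could finish in round 1 by Lemma V.1(a). With (8), this gives
$$E_i\le Q_if(R_i)\le R_if(q).$$

For buyer $\ell$, put $y=\max\{q-a_\ell,0\}\le R_\ell$ and $w=t-R_\ell+y>0$. She could buy $y$ more units and then use Lemma III.2(b). Therefore
$$E_\ell\le(a_\ell+y)f(y)+V(x+w)-(t-w)p(x).$$
If $y=0$, this follows by letting the extra purchase decrease to $0$, since $V$ is nonincreasing. In either case $(a_\ell+y)f(y)\le yf(q)$, by (8).

Summing these bounds and using (9) gives
$$w\,f(q)\ \ge\ V(x)-V(x+w)-w\,p(x)\ \ge\ \int_0^wf\ \ge\ w\,f(w/2).$$
The last two steps use Lemma III.2(a) and Jensen's inequality. Thus $w\le2q$, and
$$t=w+R_\ell-y\le q+a_\ell+R_\ell=q+Q_\ell\le Q_1+Q_2.\qquad∎$$

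## VIII. Numerical Examples

*Short horizons.* Take unit asks priced $1,\dots,10$, demands $(6,4)$ and $H=2$. The short-horizon rule in [1] sets the first price to $9$, so buyer 1 pays at least $54$. By Lemma III.2(b), she can secure a cost of $3\cdot7+3\cdot10=51$. That rule is therefore not an equilibrium in general. This is why Section IV uses optimal plans and does not invoke the theorem of [1].

*Linear supply with one bid.* Let $p(u)=u$ and $\Psi\ge2D$. For $n\ge1$, optimal plans end at $D$ and have equal steps. From $D-R$, the first stop is $D-\frac{n-1}{n}R$, and
$$V_n(D-R)=RD-\frac{n-1}{2n}R^2.\tag{10}$$
For $n\ge2$, condition (2) becomes $R_m\ge R_i/2$. By Theorem V.4, for $H\ge2$ there is exactly one pure equilibrium outcome for each buyer with $Q_m\ge Q_1/2$. Its total cost is
$$D^2-\frac{H-1}{H}\,Q_m\Big(D-\frac{Q_m}2\Big).\tag{11}$$

*Linear supply with two bids.* The next construction sets the price with a very small second bid. Limiting the quantity that a rival can capture at the margin is a known way to support collusion [10].

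**Theorem VIII.1.** *Let $K\ge1$ be an integer. Take two buyers with demands $5K$, together with $p(u)=u$, $\Psi\ge2D$, $H=K+2$ and two bids per round.*

*(a) For $K=1$ there is an MPNE in which both buyers are unfinished after round 1. Its total cost is $73$, whereas every pure single-bid equilibrium costs $75$.*

*(b) For $K\ge2$ there is a pure Nash equilibrium that leaves $(1-1/K)(Q_1+Q_2)$ outstanding after round 1. Its total cost is $50K^2+50K-27$. For comparison, $\int_0^Dp=50K^2$, and every pure single-bid equilibrium costs more than $62.5K^2$.*

*Proof.* The single-bid costs follow from (11). Put $\eta=1/(10K)$. Say that a unit bought at price $\lambda$ *saves* $D-\lambda$. The profile is as follows.

- In a round $h<K$, buyer 2 bids $(p_{\max},5)$. Buyer 1 bids $(p_{\max},5-\eta)$ and $(10h,\eta)$. If the allocation differs from $(5,5)$, both then bid $p_{\max}$ for everything.
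- In round $K$, buyer 2 bids $(p_{\max},3)$. Buyer 1 bids $(p_{\max},3-\eta)$ and $(D-4,\eta)$.
- In round $K+1$, designate buyer 1 if $R_2=2$, and buyer 2 otherwise. Play an MPNE of Lemma IV.2 in which the designated buyer is patient if this is admissible, and her rival is patient otherwise.

From round $K$ onwards, buyer 1 saves $13$ and buyer 2 saves $14$.

Consider a deviation in round $K$ that leaves the deviator with $\rho$ and her rival with $\sigma$. If the deviator is designated, (10) bounds her saving from that round onwards by
$$(5-\rho)(\sigma+\rho)+\begin{cases}\rho^2/4,&\rho\ge\sigma/2,\\ \rho\sigma/2,&\rho<\sigma/2.\end{cases}$$
For buyer 1 we have $\sigma=2$, so she is designated. The two bounds are $10+3\rho-\frac34\rho^2\le13$ and, for $\rho<1$, $10+4\rho-\rho^2<13$.

For buyer 2 we have $2\le\sigma\le2+\eta\le2.1$. If she is designated, both bounds are below $13.1+5\eta<14$. If she is not, then $\rho=2$, and Lemma II.1(c) forces $\sigma=2$. The state is then unchanged and the price is no lower. For $K=1$, using admissible pairs at all other first-round states completes the MPNE in (a).

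Now consider an earlier round with state $(5k,5k)$, where $2\le k\le K$. On the path, each buyer saves at least $25k(k-1)+13$. A deviation that preserves the allocation cannot lower the price. After any other deviation we have $\sigma\le5(k-1)+\eta$, and the rival finishes in the next round. By Lemma III.2(c) and (10), the deviator saves at most
$$(5k-\rho)(\sigma+\rho)+\frac{\rho^2}2\le25k(k-1)+5\rho-\frac{\rho^2}2+5k\eta\le25k(k-1)+13.$$
So the profile is a Nash equilibrium. Its total saving is $50K(K-1)+27$, and its first round sells $10$ units. This proves (b). ∎

## IX. Conclusion

For regular supply and one bid per round, we determined all pure equilibrium outcomes of the PDA. However many rounds are offered, at most one buyer uses those after the first. Among unbounded $C^2$ curves with positive slope, this holds exactly when expenditure is convex. The bid format also matters. On a linear curve, a second bid lets two equal buyers approach the lowest possible total cost in Nash equilibrium. On any convex gradual curve, no number of bids lets more than $Q_1+Q_2$ survive the first round of a pure equilibrium.

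The necessity in Theorem VI.1 and the tightness in Theorem VIII.1(b) are proved for Nash equilibria. We have not determined the exact curve condition or the best multiple-bid bound when only subgame perfect equilibria are admitted. Mixed equilibria also remain open.
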